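# A Supporting-Line Proof for Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity best-arm identification, every arm can be sampled at several levels of accuracy, and cheaper levels carry more bias. Poiani, Metelli and Restelli showed that, under a condition linking costs and biases, their algorithm IISE pays for each sub-optimal arm only the price of its best fidelity, up to logarithmic factors. We give a short, self-contained proof of this theorem, for the same algorithm and thresholds, under the same assumption, and with explicit constants. The proof writes the optimality of the best fidelity as one linear inequality. Applied to higher fidelities, it shows that the arm is discarded in time. Applied to lower ones, it bounds what was spent before. The same inequality shows that the assumption can be dropped at the price of a constant factor, by running IISE on an explicit subset of the fidelities.

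## 1 Introduction

In fixed-confidence *best-arm identification* (BAI) [1], a learner samples unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. When a sample comes from a costly simulation, coarser simulators are often available as well. The *multi-fidelity* model [2] gives each simulator a known cost and a known bound on its bias.

The fidelity that discards an arm most cheaply depends on the gap of that arm, which is unknown. Nevertheless, the main theorem of Poiani, Metelli and Restelli [3, Theorem 3] states that Iterative Imprecise Successive Elimination (IISE) competes with the best fidelity for all arms at once.

Their route starts from the algorithm. They first bound the cost of an arm in terms of the earliest phase that is guaranteed to discard it. They then introduce *fidelity convenience*, which compares one fidelity with the higher ones, and solve that condition for the gap. It remains to turn the resulting bound into a minimum over all fidelities, lower ones included, and to absorb the cost of the earlier phases.

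**Contributions.** We start instead from the fidelity that attains the minimum. After recalling the model (Section 2), we state the theorem with explicit constants and reduce it to a two-line lemma (Section 3). The argument needs no notion of convenience and no identification of the earliest successful phase. It also treats useful and useless fidelities in the same way. We then use the lemma again to remove the assumption on costs and biases (Section 4), and we discuss earlier work (Section 5). Appendix A contains the whole proof of the main theorem. Its only external ingredient is the subgaussian tail bound.

## 2 Setting

There are $K\ge2$ arms and $M$ fidelities, and we write $[n]:=\{1,\dots,n\}$. Pulling arm $i$ at fidelity $m$ costs $\lambda_m$ and returns an independent $\sigma^2$-subgaussian reward with mean $\mu_{i,m}$. The true means $\mu_i:=\mu_{i,M}$ satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$, and the gaps are $\Delta_i:=\mu_1-\mu_i$. The learner knows $\sigma>0$, the costs $0<\lambda_1<\dots<\lambda_M$, and bounds $\xi_1>\dots>\xi_M=0$ such that $|\mu_{i,m}-\mu_i|\le\xi_m$.

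We draw in advance an infinite sequence of rewards for each pair $(i,m)$, and let $\hat\mu_{i,m,t}$ be the average of its first $t$ terms. The subgaussian tail bound reads
$$
\mathbb P\big(|\hat\mu_{i,m,t}-\mu_{i,m}|\ge\epsilon\big)\le 2e^{-t\epsilon^2/(2\sigma^2)}\qquad(\epsilon>0).\tag{1}
$$

Let $T_{i,m}$ count the pulls of arm $i$ at fidelity $m$ up to the stopping time $\tau$. The guarantees below, like the upper bounds of [3], hold with high probability. They therefore concern the realized cost
$$
c(\tau):=\sum_{i\in[K]}\sum_{m\in[M]}\lambda_mT_{i,m}.
$$

## 3 The Cost Complexity of IISE

In this section, we recall the algorithm, state its guarantee, and present the inequality behind the proof. Fix $\delta\in(0,1)$ and let
$$
B(t):=\sqrt{\frac{2\sigma^2\log(4KMt^2/\delta)}{t}}.
$$

**Algorithm 1** (IISE [3]). The inputs are thresholds $\alpha_1,\dots,\alpha_{M-1}>0$ and $\alpha_M=0$. Begin phase $m=1$ with all arms active. In round $t=1,2,\dots$ of phase $m$:

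1. Pull every active arm once at fidelity $m$.
2. Discard every active arm $i$ for which some active arm $j$ has $\hat\mu_{j,m,t}-\hat\mu_{i,m,t}\ge2B(t)+2\xi_m$.
3. If one arm is left, return it. Otherwise, if $4B(t)\le\alpha_m$, move to round 1 of phase $m+1$.

### 3.1 Thresholds and Main Result

For $m<M$, we use the thresholds of [3, Equation (8)]:
$$
\alpha_m:=\sqrt{\lambda_m}\,\max_{n>m}q_{m,n},\qquad\text{where}\qquad q_{m,n}=q_{n,m}:=\frac{4(\xi_m-\xi_n)}{\sqrt{\lambda_n}-\sqrt{\lambda_m}}>0.\tag{2}
$$
Up to a factor $\sigma^2$ and a logarithm, keeping one arm through all of phase $m<M$ costs
$$
w_m:=\frac{\lambda_m}{\alpha_m^2}=\frac1{16}\min_{n>m}\frac{(\sqrt{\lambda_n}-\sqrt{\lambda_m})^2}{(\xi_m-\xi_n)^2}.
$$
By the second expression, the following is exactly Assumption 1 of [3].

**Assumption 1.** *For every $n\in[M-1]$, we have $\sum_{m<n}w_m\le w_n$.*

For an arm $i\ge2$, define
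$$
H_i:=\min_{m\in[M]:\,\Delta_i>4\xi_m}\frac{\lambda_m\sigma^2}{(\Delta_i-4\xi_m)^2},
$$
and let $k_i$ be the smallest minimizer. To make the logarithmic factors explicit, set $x_{i,m}:=\alpha_m$ for $m<k_i$ and $x_{i,k_i}:=\Delta_i-4\xi_{k_i}$, and let
$$
L(x):=\log\Big(e+\frac{256\sigma^2KM}{\delta x^2}\Big),\qquad L_i:=\max_{m\le k_i}L(x_{i,m}).
$$
We can now state the result (proof in Appendix A).

**Theorem 1** (Theorem 3 of [3], in explicit form). *Suppose that Assumption 1 holds and that IISE uses the thresholds (2). With probability at least $1-\delta$, it stops, returns arm 1, and*
$$
c(\tau)\le768\sum_{i=2}^KH_iL_i+2\sum_{i=2}^K\sum_{m\le k_i}\lambda_m.\tag{3}
$$
*Moreover, $H_i\le\lambda_M\sigma^2/\Delta_i^2$ and $L_i\le\log\big(e+256KMH_i/(\delta\lambda_1)\big)$.*

The notation of [3] suppresses logarithms and the rounding of phase lengths to integers. In that notation, (3) reads
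$$
c(\tau)\le\widetilde O\Bigg(\sum_{i=2}^K\min_{m:\,\Delta_i>4\xi_m}\frac{\lambda_m\sigma^2}{(\Delta_i-4\xi_m)^2}\Bigg)\le\widetilde O\Bigg(\sum_{i=2}^K\frac{\lambda_M\sigma^2}{\Delta_i^2}\Bigg).\tag{4}
$$

**Remark 1** (Rounding). The last sum in (3) accounts for one pull per arm and phase. Suppose that the unrounded phase lengths $\sigma^2L(x_{i,m})/x_{i,m}^2$ are all at least one. Then the proof gives simply $c(\tau)\le774\sum_iH_iL_i$. This covers the case in which all $x_{i,m}\le\sigma$, and it covers every instance once $\delta$ is small enough.

In general, no proof can avoid the rounding term. Take $M\ge2$, rewards equal to $\mu_i$ at every fidelity, and $\Delta_K\le2\xi_{M-1}$. No arm is discarded before phase $M$, so IISE pays at least $K\sum_m\lambda_m$ for every $\sigma>0$. On the other hand, $H_iL_i\to0$ as $\sigma\to0$.

### 3.2 On the Geometry of the Thresholds

The proof uses one property of the thresholds (proof in Appendix A).

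**Lemma 1** (Supporting Line). *Let $r>0$, and let $k$ minimize $4\xi_m+r\sqrt{\lambda_m}$ over $m\in[M]$. Then*
$$
\alpha_k\le r\sqrt{\lambda_k}\qquad\text{and}\qquad\alpha_m\ge r\sqrt{\lambda_m}\quad\text{for all }m<k.
$$

To interpret the lemma, draw fidelity $m$ as the point $(\sqrt{\lambda_m},4\xi_m)$. The chord between two points has slope $-q_{m,n}$. Rotate a line through $(0,\Delta_i)$ upward until it first touches a point. It touches at $k_i$, and its slope is $-r$ with $\sigma^2/r^2=H_i$.

Chords leaving this point to the right are no steeper than the line. This says that phase $k_i$ is long enough to discard arm $i$. Chords arriving from the left are at least as steep as the line. This says that $\sigma^2w_m\le H_i$ for every earlier phase $m$. Assumption 1 is needed only to add up the earlier phases.

**Remark 2** (Bias variation). The proof uses the bias bounds only through $|(\mu_{j,m}-\mu_{i,m})-(\mu_j-\mu_i)|\le2\xi_m$. If this quantity is instead bounded by known values $\gamma_1>\dots>\gamma_M=0$, we can put $\xi_m:=\gamma_m/2$ throughout. This gives the guarantee for the variant IISE-$\gamma$ [3, Equation (9)].

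## 4 Removing the Assumption

Poiani et al. [3] point out that Assumption 1 can be enforced by keeping only some fidelities, in which case the minimum in (4) ranges over those that are kept. We show that a suitable choice loses only a constant factor against the full minimum.

For $\rho>0$, let $m(\rho)$ be the smallest minimizer of $4\xi_m+\rho\sqrt{\lambda_m}$, and define
$$
F:=\{m(2^j):j\in\mathbb Z\}.
$$
We have $m(\rho)=M$ when $\rho$ is below all the $q_{m,n}$, and $m(\rho)=1$ when $\rho$ is above all of them. Hence $F$ contains $M$, and finitely many evaluations determine it from the costs and bias bounds. The *restricted model* keeps only the fidelities in $F$, with the thresholds (2) computed within $F$. Let $H_i^F$ be the value of $H_i$ in that model. The following holds (proof in Appendix B).

**Theorem 2.** *Without Assumption 1, the conclusion of Theorem 1 holds in the restricted model, with $854$ in place of $768$. Moreover, $H_i^F\le4H_i$ for every $i\ge2$.*

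Therefore, IISE run on $F$ satisfies (4), with the minimum taken over all $M$ fidelities, for arbitrary costs and biases.

## 5 Related Works

**Best-Arm Identification.** Successive Elimination and its analysis on a single concentration event are due to Even-Dar et al. [1]. The union bound and the counting of pulls in Appendix A follow that standard analysis, which [3] adapted to biased samples. We claim no novelty for these steps.

**Multiple Fidelities.** The closest work is [3], to which IISE, its thresholds, Assumption 1 and the bound (4) are due. Our comparison is with the derivation laid out in its main text, as we did not have its supplementary proofs. Earlier, Kandasamy et al. [2] used switching thresholds for regret minimization, together with a summability condition that lets the last phase dominate the previous ones.

Wang et al. [4] analyze algorithms based on lower and upper confidence bounds, given prior bounds on the two largest means. They already describe the best fidelity as the maximizer of a gap divided by $\sqrt{\lambda_m}$, which is also our first move. Supporting lines are, of course, elementary convex analysis. What we add is the observation that they control the thresholds (2) from both sides.

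Poiani et al. [5] avoid Assumption 1 with a different, gradient-based algorithm, whose expected cost is optimal as $\delta\to0$ for exponential families. Theorem 2 has the weaker benchmark $\sum_iH_i$, but it holds for every $\delta$ and all subgaussian rewards. Its dyadic grid is a standard device. Dyadic scales appear, for instance, in the two-fidelity tree search of Chen and Chen [6].

## 6 Conclusions and Discussion

The guarantee of IISE follows from the usual analysis of Successive Elimination and one supporting line per arm. Supporting lines with dyadic slopes also select a set of fidelities on which no assumption is needed. These results concern the benchmark $\sum_iH_i$ of [3], which depends on the means only through the true gaps. We do not claim to match the finer instance-dependent complexity of [5].

## A Proofs for Section 3

**Proof of Lemma 1.** By minimality, $4(\xi_m-\xi_k)\ge r(\sqrt{\lambda_k}-\sqrt{\lambda_m})$ for every $m$. Dividing by $\sqrt{\lambda_k}-\sqrt{\lambda_m}$ gives $q_{m,k}\ge r$ for $m<k$ and $q_{k,m}\le r$ for $m>k$. Both claims now follow from (2) and $\alpha_M=0$. ∎

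**Proof of Theorem 1.**

*Step 1: concentration.* By (1), the event $|\hat\mu_{i,m,t}-\mu_{i,m}|\ge B(t)$ has probability at most $\delta/(2KMt^2)$. These probabilities sum to at most $\pi^2\delta/12<\delta$. Suppose from now on that none of the events occurs. Then, for all $i\ge2$ and all $m,t$,
$$
|\hat\mu_{1,m,t}-\hat\mu_{i,m,t}-\Delta_i|<2B(t)+2\xi_m.
$$
Comparing with the elimination rule, we see that arm 1 is never discarded, and that
$$
\text{arm } i \text{ is inactive after round } t \text{ of phase } m \text{ whenever } 4B(t)\le\Delta_i-4\xi_m.\tag{5}
$$

*Step 2: the supporting line.* Fix $i\ge2$, and write $k:=k_i$ and $x_m:=x_{i,m}$. Let
$$
r:=\max_{m\in[M]}\frac{\Delta_i-4\xi_m}{\sqrt{\lambda_m}}.
$$
The term $m=M$ is positive. Hence the maximum is attained at $k$, and $H_i=\sigma^2/r^2\le\lambda_M\sigma^2/\Delta_i^2$. By the definition of $r$, we have $4\xi_m+r\sqrt{\lambda_m}\ge\Delta_i$ for all $m$, with equality at $k$. Since $x_k=r\sqrt{\lambda_k}$, Lemma 1 gives
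$$
\alpha_k\le x_k\qquad\text{and}\qquad\frac{\lambda_m\sigma^2}{x_m^2}\le H_i\quad\text{for all }m\le k.\tag{6}
$$
The second inequality yields the stated bound on $L_i$, because $\lambda_m\ge\lambda_1$.

*Step 3: counting pulls.* Moving past phase $k$ requires $4B(t)\le\alpha_k\le x_k$. By (5), arm $i$ is inactive by then, so $T_{i,m}=0$ for $m>k$.

Now let $m\le k$, and suppose that arm $i$ is pulled in round $t+1$ of phase $m$, with $t\ge1$. Then $4B(t)>x_m$, by the switching rule if $m<k$ and by (5) if $m=k$. Put $a:=64\sigma^2/x_m^2$ and $b:=2KM/\delta$. Squaring, and using $4KM/\delta\le b^2$ and $\log y\le y$, we obtain
$$
t<a\log(bt)=a\log(2ab)+a\log\frac{t}{2a}\le aL(x_m)+\frac t2.
$$
Thus $t<2aL(x_m)$, and so
$$
T_{i,m}\le1+\frac{128\sigma^2}{x_m^2}L(x_m).\tag{7}
$$

*Step 4: adding up.* If $k\ge2$, Assumption 1 and (6) give
$$
\sum_{m\le k}\frac{\lambda_m\sigma^2}{x_m^2}=\sigma^2\sum_{m<k}w_m+H_i\le2\sigma^2w_{k-1}+H_i\le3H_i.\tag{8}
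$$
If $k=1$, the sum equals $H_i$. By (7), arm $i$ therefore costs at most $384H_iL_i+\sum_{m\le k}\lambda_m$.

Every round pulls at least one sub-optimal arm, at the same fidelity as arm 1. So there are finitely many rounds, arm 1 is returned, and it costs no more than the other arms together. Summing over $i\ge2$ and doubling proves (3). ∎

Under the condition of Remark 1, the right-hand side of (7) is at most $129\sigma^2L(x_m)/x_m^2$. This gives the constant $2\cdot3\cdot129=774$, with no additive term.

Step 3 uses nothing about the thresholds beyond $x_m>0$ and $\alpha_k\le x_k$. For arbitrary thresholds, we may therefore take $k$ to be the first $m$ with $\Delta_i\ge4\xi_m+\alpha_m$. Summing (7) with weights $\lambda_m$ then recovers [3, Theorem 2] as well.

## B Proof for Section 4

**Proof of Theorem 2.**

*The restriction loses at most a factor 4.* Fix $i\ge2$, take $r$ and $k$ from Step 2 for the full model, and choose a power of two $\rho\in(r/2,r]$. The fidelity $n:=m(\rho)\in F$ satisfies
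$$
4\xi_n+\rho\sqrt{\lambda_n}\le4\xi_k+\rho\sqrt{\lambda_k}\le\Delta_i.
$$
Hence $\Delta_i-4\xi_n\ge\rho\sqrt{\lambda_n}>0$, and $H_i^F\le\sigma^2/\rho^2\le4H_i$.

*The restricted model satisfies Assumption 1 up to a factor $4/3$.* Relabel $F$ in increasing order as $1,\dots,M'$, and let $\alpha_m$ and $w_m$ refer to the restricted model. For each $m\in[M']$, choose a power of two $\rho_m$ at which that fidelity was selected. These numbers are distinct, and each fidelity remains a minimizer within $F$ at its own $\rho_m$. Applying Lemma 1 at $\rho_m$ and at $\rho_{m+1}$ gives
$$
\rho_m^{-2}\le w_m\le\rho_{m+1}^{-2}\qquad(m<M').
$$
Since the $\rho_m$ are distinct powers of two, it follows that $\rho_{m+1}\le\rho_m/2$. Therefore, for every $n<M'$,
$$
\sum_{m<n}w_m\le\sum_{m\le n}\rho_m^{-2}\le\frac43\rho_n^{-2}\le\frac43w_n.
$$

Appendix A uses Assumption 1 only in (8). With the last inequality in its place, the factor $3$ in (8) becomes $10/3$. The leading constant in (3) becomes $2\cdot128\cdot10/3<854$. ∎
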